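# How Much Regret Must Pure Exploitation Pay in a Random Exogenous MDP? Tight Bounds and a Phase Transition in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Cheng, Sinclair and Du (2026) showed that greedy planning in an exogenous MDP has regret $\widetilde O(H^2|\Xi|\sqrt K)$, whatever the endogenous state and action spaces. Here $H$ is the horizon, $\Xi$ is the exogenous state space and $K$ is the number of episodes. We determine how far this guarantee improves when the endogenous system remains adversarial but the rows of the exogenous kernels are independent symmetric Dirichlet$(\alpha)$ vectors. Up to constants depending only on $\alpha$, the optimal regret for all $H\ge3$, $|\Xi|\ge2$ and $K\ge1$ is

$$
H\,b\,|\Xi|^2\log\Big(1+\frac{K}{b\,|\Xi|^2}\Big),\qquad
b=\begin{cases}H^{1/(1+\alpha)},&\alpha<1,\\ \sqrt{H\log H},&\alpha=1,\\ \sqrt H,&\alpha>1.\end{cases}
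$$

The horizon dependence thus has a phase transition exactly at the uniform prior. The lower bound holds for every algorithm on an insurance problem whose endogenous state is a single account balance. The unmodified greedy algorithm attains the rate without knowing $\alpha$, and with no gap, margin or curvature condition.

## 1 Introduction

In an exogenous MDP (Exo-MDP), a known system is driven by an unknown Markov chain that the controller cannot influence, such as a sequence of prices or demands. Liang et al. (2026) analyze Predict-Then-Optimize (PTO), which plans in the empirical model and never explores, and its linear counterpart LSVI-PE. Their bounds grow as $\sqrt K$ and do not depend on the size of the endogenous state or action space.

The order $\sqrt K$ is unavoidable in the worst case. The hard kernels, however, are placed within about $K^{-1/2}$ of a tie between policies. The tabular benchmark of Liang et al. instead draws its transition rows from a Dirichlet prior. For such kernels a gap-based analysis is of little help, because a rich system has near-ties everywhere. This leads to the following question.

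> *If the exogenous kernel is random, how much regret can the worst endogenous system force, and does pure exploitation pay more than that?*

### Our Contributions

**A lower bound with a phase transition.** We construct a system on which every algorithm has regret of order $H^{1+1/(1+\alpha)}|\Xi|^2\log K$ for $\alpha<1$ and large $K$ (Theorem 2). For the Jeffreys prior, $\alpha=1/2$, the horizon factor is $H^{5/3}$. It is $H^{3/2}\sqrt{\log H}$ for the uniform prior and $H^{3/2}$ for $\alpha>1$.

**Optimality of pure exploitation.** PTO matches the lower bound in every episode, with no logarithmic loss and no extra burn-in term (Theorem 1). In particular, for small $\varepsilon$, expected suboptimality $\varepsilon H$ takes $\Theta(b|\Xi|^2/\varepsilon)$ episodes on the hardest system.

**Scope of the logarithmic rate.** Every system whose optimal policy depends on the kernel forces $\Omega(\log K)$ regret (Proposition 1). Logarithmic upper bounds also hold for non-conjugate priors and time-homogeneous chains (Proposition 2), and for LSVI-PE (Proposition 3).

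**Paper organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the main bounds, Section 5 treats linear function approximation, and Section 6 concludes. The appendices contain the proofs.

## 2 Related work

**Exo-MDPs.** Sinclair et al. (2023) study learning from exogenous traces. Wan et al. (2024) obtain minimax regret $\widetilde\Theta(H\sqrt{rK})$ for observed i.i.d. inputs of effective dimension $r$. For Markov inputs, Maran et al. (2026) improve the tabular bound of Liang et al. to $\widetilde O(H^2\sqrt{|\Xi|K}+H^3|\Xi|^2)$, hiding logarithms of the endogenous sizes, and prove an $\Omega(\sqrt{|\Xi|K})$ lower bound. Pla et al. (2026) give minimax PAC bounds for discounted problems. These results take the worst case over kernels. We average over the kernel and take the worst case over systems.

**Fast rates and Bayes regret.** Greedy methods have fast rates under curvature (Huang et al., 2017) or margin conditions (Hu et al., 2021). Lai (1987) and Atsidakou et al. (2023) obtain polylogarithmic Bayes regret in bandits by integrating gaps over a prior. Xu and Raginsky (2022) bound Bayesian excess risk through information measures. Yang and Yuan (2026) express local Bayes regret in linear stochastic optimization as a Jensen gap, a representation that we also use. Our concern is the largest such gap that a multistage problem can have.

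**Bias of plug-in values.** Lemma 1 combines three known ideas. Sample optima are optimistically biased (Mak et al., 1999). Posterior means correct this bias (Smith and Winkler, 2006). Maximum-likelihood values are unbiased in acyclic chains (Grünewälder and Obermayer, 2011). The new parts are the sharp estimate of the resulting error and the matching construction.

## 3 Preliminaries and problem setting

**Notation.** We write $\Xi=[S]$ and assume $S\ge2$, $H\ge3$ and $\alpha>0$. The number $b\ge 1$ is defined in the abstract, and $k_0=bS^2$. Constants $c,C,C_0,\dots$, and those implicit in $\asymp$, are positive and depend only on $\alpha$. Logarithms are natural, and TV is total variation distance.

**MDPs with exogenous states.** A *system* consists of spaces $\mathcal X$ and $\mathcal A$, a fixed initial state $(x_1,\xi_1)$, dynamics $x_{h+1}=f(x_h,a_h,\xi_{h+1})$ and rewards $r(x_h,a_h,\xi_h)\in[0,1]$. The system is known, and $x_h$ may record the stage. The input follows $\xi_{h+1}\sim P_h(\cdot\mid\xi_h)$ for an unknown kernel $P=(P_h)_{h<H}$. We assume that the maxima in dynamic programming are attained and are selected measurably.

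**Value functions.** Let $\mu_P$ be the law of the trace $\tau=(\xi_1,\dots,\xi_H)$, and let $\mu_{P,h}$ be the law of $\xi_h$. A policy $\pi$ has a return $G_\pi(\tau)\in[0,H]$ on each trace, so

$$V^\pi(P)=\sum_\tau\mu_P(\tau)G_\pi(\tau),\qquad V^\star(P)=\max_\pi V^\pi(P).$$

The maximum is the same over Markov policies and over policies that depend on the exogenous history.

**Online learning.** Unless stated otherwise, all rows $P_h(\cdot\mid i)$ are independent $\mathrm{Dir}(\alpha,\dots,\alpha)$ vectors, drawn once after the system is fixed. After $k$ episodes the data $\mathcal D$ consist of $k$ independent traces from $\mu_P$, and the learner chooses a policy $\pi_k$. Averaging over both $P$ and $\mathcal D$, define

$$\mathrm{SR}(\mathtt{alg},k)=\mathbb E\big[V^\star(P)-V^{\pi_k}(P)\big],\qquad \mathrm{CR}(\mathtt{alg},K)=\sum_{k=0}^{K-1}\mathrm{SR}(\mathtt{alg},k).$$

Let $n_h(i)$ count the traces with $\xi_h=i$, and let $N_h(i,j)$ count those that also have $\xi_{h+1}=j$. PTO plays an optimal policy for $\hat P_h(j\mid i)=N_h(i,j)/n_h(i)$, with unvisited rows set to uniform. The posterior mean, used only in the analysis, is

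$$\bar P_h(j\mid i)=\frac{N_h(i,j)+\alpha}{n_h(i)+\alpha S}.$$

## 4 Pure exploitation in random Exo-MDPs

### 4.1 Warm-up: Exo-bandits

Suppose one action is chosen before one input $\xi\sim P$, with reward in $[0,1]$. On average, the empirical optimum is at least the true optimum. Given the data, the expected true value of the greedy action is its value under $\bar P$. The simple regret is therefore at most

$$\mathbb E\,\mathrm{TV}(\hat P,\bar P)\le \frac{\alpha S}{k+\alpha S}.$$

Only the distance between two estimators matters, and it is much smaller than the error of either one.

### 4.2 Markovian Exo-MDPs

Liang et al. (2026, Appendix D.2) remark that their bandit argument does not extend to many stages, because the empirical kernels are dependent. With a fixed initial state, a martingale property can replace independence.

**Lemma 1.** *Take any prior with independent rows, and let $\bar P$ be its posterior mean. For $k\ge1$,*

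$$\min_{\mathtt{alg}}\mathrm{SR}(\mathtt{alg},k)=\mathbb E\big[V^\star(P)-V^\star(\bar P)\big]\le \mathrm{SR}(\mathtt{PTO},k)\le H\,\mathbb E\,\mathrm{TV}(\mu_{\hat P},\mu_{\bar P}).$$

**Theorem 1 (Regret of PTO).** *For every system, every $k\ge0$ and every $K\ge1$,*

$$\mathrm{SR}(\mathtt{PTO},k)\le \frac{CHk_0}{k_0+k},\qquad \mathrm{CR}(\mathtt{PTO},K)\le CHk_0\log\Big(1+\frac K{k_0}\Big).$$

The proofs are in Appendix B. The intuition for $b$ is as follows. Passing from $\hat P$ to $\bar P$ moves a typical row toward the uniform distribution by a fraction of about $S^2/k$. The derivative of the log-likelihood of a trace in that direction is $\sum_h(1/p_h-1)$, where $p_h=SP_h(\xi_{h+1}\mid\xi_h)$. The summands have tail index $1+\alpha$, and $b$ is the normalization in the corresponding stable or Gaussian limit theorem.

### 4.3 Impossibility: no algorithm improves on PTO

**The insurance system.** Let $T=\lceil H/2\rceil$. At each stage $h\le T$, the controller sells coverage $z_i\in[0,30b]$ against each possible next input $i$. It collects a concave premium and pays the claim that occurs:

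$$x_{h+1}=x_h+\ell(z,\xi_{h+1}),\qquad \ell(z,j)=\frac1S\sum_{i=1}^S\log z_i-z_j .$$

These stages give no reward. The balance is then frozen, and each of the remaining $H-T$ stages pays $\sigma(x_{T+1}/B)$, where $\sigma(y)=1/(1+e^{-y})$. We set $\log0=-\infty$ and $\sigma(-\infty)=0$. The initial balance $x_1$ and the scale $B\asymp b$ are specified in Appendix C. They depend only on $(\alpha,H,S)$.

**Theorem 2 (Lower bound).** *On the insurance system, every algorithm satisfies, for all $k\ge0$ and $K\ge1$,*

$$\mathrm{SR}(\mathtt{alg},k)\ge \frac{cHk_0}{k_0+k},\qquad \mathrm{CR}(\mathtt{alg},K)\ge cHk_0\log\Big(1+\frac K{k_0}\Big).$$

*For each $K$, the cumulative bound also holds on a system with finite $\mathcal X$ and $\mathcal A$.*

The difficulty is that rewards must be bounded. The utility $\sigma$ is therefore nonlinear, and an optimal policy distorts its coverage to manage risk. We do not compute this policy. We show that its marginal utility is usually nearly constant, and then use its first-order conditions to improve it when one more stage of the kernel is revealed.

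The factor $\log K$ is not special to this construction.

**Proposition 1.** *For every system, either one policy is optimal for all kernels, or there is a system-dependent $c'>0$ such that $\mathrm{SR}(\mathtt{alg},k)\ge c'/k$ for all algorithms and all $k\ge1$.*

### 4.4 Other priors

**Proposition 2.** *The following hold for every system and every $k\ge1$.*

*(a) Suppose the rows are independent, each with a density proportional to $e^{\psi(q)}\prod_jq_j^{\alpha_j-1}$. Here $\alpha_j>0$, $\sum_j\alpha_j\le\kappa$, and $\psi$ is $C^1$ near the simplex with $|\partial_j\psi-\partial_l\psi|\le L$. Both $\psi$ and $(\alpha_j)$ may vary by row. Then $\mathrm{SR}(\mathtt{PTO},k)\le H^2S(\kappa+L)/k$.*

*(b) Suppose all stages share one matrix with independent $\mathrm{Dir}(\alpha,\dots,\alpha)$ rows. Then PTO with counts pooled across stages has simple regret at most $H^2S(\alpha S+3H)/k$.*

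Part (a) includes Dirichlet perturbations of an arbitrary positive kernel. Part (b) concerns a shared matrix, as in the benchmark of Liang et al. Propositions 1 and 2 are proved in Appendix D.

**Discussion.** Theorem 1 also has a prior-free consequence. Fix a system, and let $\mathrm{SR}_k(P)$ be the expected simple regret of PTO at the kernel $P$. For $\epsilon>0$, the series $\sum_k\mathrm{SR}_k(P)/\log^{1+\epsilon}(k+2)$ has finite mean under the uniform prior. By Kronecker's lemma, PTO has expected regret $o(\log^{1+\epsilon}K)$ at Lebesgue-almost every kernel.

## 5 Linear function approximation

Liang et al. factor the dynamics as $f(x,a,\xi')=g(f^a(x,a),\xi')$. Their Definition 2 requires every post-decision value

$$V_h^{\pi,a}(y,\xi)=\sum_{\xi'}P_h(\xi'\mid\xi)\,V^\pi_{h+1}\big(g(y,\xi'),\xi'\big)$$

to be linear in known features $\phi(y)$. LSVI-PE regresses empirical Bellman backups on anchor states whose features span the feature space, and then acts greedily.

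**Proposition 3.** *Suppose this linearity holds on a set of kernels of positive Lebesgue measure. Then LSVI-PE, with unvisited rows set to uniform, is an implementation of PTO and satisfies Theorem 1.*

The hypothesis is needed for linearity to have positive probability under our prior. The resulting bound does not involve the feature dimension or the conditioning of the anchors. It also does not use the transport and cone assumptions of Liang et al. The proof is in Appendix D.

## 6 Conclusion

For Dirichlet kernels drawn independently across stages, pure exploitation has the best possible regret guarantee over all systems, up to constants depending on $\alpha$. The horizon exponent is set by how often the prior produces very rare transitions. These are average-case results for a fixed initial state, so they are consistent with the known minimax bounds. We do not claim that Proposition 2 is sharp in $H$ or $S$. The optimal rates for few actions or a small feature dimension remain open.

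## Appendix A: Moments of the prior

Let $p=SP_h(j\mid i)$. Then $p/S\sim\mathrm{Beta}(\alpha,(S-1)\alpha)$, so $\mathbb Ep=1$ and $\mathbb Ep^2\le1+1/\alpha$. The density of $p$ is

$$\frac{\Gamma(S\alpha)}{\Gamma(\alpha)\Gamma((S-1)\alpha)S^\alpha}\;x^{\alpha-1}(1-x/S)^{(S-1)\alpha-1}.$$

The prefactor has a positive finite limit as $S\to\infty$. On $(0,1]$ the density is therefore $\asymp x^{\alpha-1}$, uniformly in $S\ge2$.

The quantity $b^2/H\ge1$ equals $b^{1-\alpha}$, $\log H$ and $1$ in the three regimes. Integration gives $\mathbb E\log^2p\le C$ and

$$\mathbb E\frac1{p+1/b}\le\frac{Cb^2}H,\qquad \mathbb E\,\frac{\mathbb I\{1/(4b)\le p\le1/2\}}p\asymp\frac{b^2}H. \tag{1}$$

**Lemma 2.** *Let $u=S\mu_{P,h}(i)$, which is independent of $p=SP_h(j\mid i)$. If $h\ge2$, then $\mathbb Eu^2\le1+1/\alpha$. If $h\ge3$, then $\mathbb E(up+1/b)^{-1}\le Cb^2/H$.*

*Proof.* For $h\ge2$, $u$ is a convex combination of the variables $SP_{h-1}(i\mid l)$, with weights independent of them. Jensen's inequality gives the first claim.

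Let $h\ge3$ and $\beta=\min(\alpha,1)$. We first show that $\mathbb Eu^{-\beta}\le C$. By Jensen's inequality over the state at stage $h-2$, it suffices to treat $u=\sum_lW_lp_l$. Here $W$ is a Dirichlet row, and the $p_l$ are i.i.d. copies of $p$, independent of $W$.

Split $[S]$ into sets $I,I'$ of size at least $S/3$, with masses $W_I,W_{I'}$. Let $q,q'$ be the $W$-weighted averages of the $p_l$ over these sets. Then

$$u=W_Iq+W_{I'}q'\ge\sqrt{W_IW_{I'}qq'}.$$

Given $W$, the variables $q,q'$ are independent. By Jensen's inequality, each has $(-\beta/2)$-th moment at most $\mathbb Ep^{-\beta/2}\le C$. Since $W_I+W_{I'}=1$,

$$(W_IW_{I'})^{-\beta/2}\le W_I^{-\beta/2}+W_{I'}^{-\beta/2}.$$

Each of $3W_I$ and $3W_{I'}$ is at least an average of variables distributed as $p$. The right side thus has mean at most $C$, and $\mathbb Eu^{-\beta}\le C$ follows.

If $\alpha<1$, the density bound gives $\mathbb E(p+y)^{-1}\le Cy^{\alpha-1}$ for all $y>0$. Hence $\mathbb E(up+1/b)^{-1}\le Cb^{1-\alpha}\,\mathbb Eu^{-\alpha}$. If $\alpha\ge1$, use $(up+1/b)^{-1}\le(1+1/u)(p+1/b)^{-1}$ and (1). ∎

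## Appendix B: Proofs of the upper bounds in Section 4.2

### B.1 Proof of Lemma 1

Fix $P$ and a trace $\tau$. Let $\mathcal G_h$ be generated by the first $h$ coordinates of the $k$ observed traces. The product $\prod_{l<h}\hat P_l(\xi_{l+1}\mid\xi_l)$ is $\mathcal G_h$-measurable. By induction from $n_1(\xi_1)=k$, it vanishes unless $n_h(\xi_h)\ge1$. On that event,

$$\mathbb E\big[\hat P_h(\cdot\mid\xi_h)\mid P,\mathcal G_h\big]=P_h(\cdot\mid\xi_h).$$

Iterating gives $\mathbb E[\mu_{\hat P}\mid P]=\mu_P$. If $\pi^\star$ is optimal for $P$ and $\hat\pi$ is optimal for $\hat P$, it follows that

$$\mathbb EV^\star(P)=\mathbb EV^{\pi^\star}(\hat P)\le\mathbb EV^{\hat\pi}(\hat P).$$

The likelihood factors over rows, so the rows remain independent given $\mathcal D$. A trace uses each row at most once, which gives $\mathbb E[\mu_P\mid\mathcal D]=\mu_{\bar P}$. Every algorithm therefore satisfies $\mathbb EV^{\pi_k}(P)=\mathbb EV^{\pi_k}(\bar P)$. This proves the equality in the lemma, and also

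$$\mathrm{SR}(\mathtt{PTO},k)\le\mathbb E\big[V^{\hat\pi}(\hat P)-V^{\hat\pi}(\bar P)\big]\le H\,\mathbb E\,\mathrm{TV}(\mu_{\hat P},\mu_{\bar P}).\qquad∎$$

### B.2 Proof of Theorem 1

Put $m=k/S^2$. Since $\mathrm{SR}\le H$, we may assume $t:=m/b\ge1$. Call a cell $(h,i,j)$ *heavy* if $h\ge3$ and $N_h(i,j)\ge t$, and *light* otherwise. Form $\tilde P$ by adding $\alpha$ to the heavy counts only and normalizing each row. Unvisited rows are uniform.

**Light cells.** Coupling two chains until they first differ gives

$$\mathrm{TV}(\mu_Q,\mu_{Q'})\le\sum_{h,i}\mu_{Q,h}(i)\,\mathrm{TV}\big(Q_h(\cdot\mid i),Q'_h(\cdot\mid i)\big). \tag{2}$$

We claim that $\mu_{\bar P,h}(i)\le(n_h(i)+\alpha S)/k$. This holds at $h=1$. If it holds at $h$, then

$$\mu_{\bar P,h+1}(j)\le\sum_i\frac{N_h(i,j)+\alpha}k=\frac{n_{h+1}(j)+\alpha S}k.$$

In a row with $y$ light cells, $\bar P$ is a mixture that gives $\tilde P$ the weight $1-\alpha y/(n_h(i)+\alpha S)$. So (2) yields

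$$\mathrm{TV}(\mu_{\bar P},\mu_{\tilde P})\le\frac\alpha k\,\#\{\text{light cells}\}.$$

**Heavy cells.** Consider a row with total count $n\ge1$ and $y$ heavy cells. Since $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, the divergence $\mathrm{KL}(\hat P\|\tilde P)$ in this row is

$$\log\Big(1+\frac{\alpha y}n\Big)-\sum_{\text{heavy}}\frac Nn\log\Big(1+\frac\alpha N\Big)\le\frac{\alpha^2}{2n}\sum_{\text{heavy}}\frac1N .$$

Also $\mu_{\hat P,h}(i)=n_h(i)/k$. The chain rule and Pinsker's inequality give

$$\mathrm{TV}(\mu_{\hat P},\mu_{\tilde P})\le\frac\alpha2\Big(\frac1k\sum_{\text{all heavy cells}}\frac1N\Big)^{1/2}.$$

**Expectations.** Given $P$, the count $N_h(i,j)$ is binomial with mean $mup$, in the notation of Lemma 2. A binomial variable satisfies $\mathbb E(N+1)^{-1}\le1/\mathbb EN$, so

$$\mathbb E\Big[\frac1{N+t}\,\Big|\,P\Big]\le\min\Big(\frac1t,\frac1{mup}\Big)\le\frac2{m(up+1/b)}.$$

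By Lemma 2,

$$Z:=\sum_{h\ge3}\sum_{i,j}\mathbb E\frac1{N_h(i,j)+t}\le \frac{CS^2b^2}m.$$

The expected number of light cells is at most $2S^2+2tZ\le CS^2b$. The expected sum of $1/N$ over heavy cells is at most $2Z$. Therefore

$$\mathbb E\,\mathrm{TV}(\mu_{\hat P},\mu_{\bar P})\le \frac{CS^2b}k+C\sqrt{\frac Zk}\le \frac{Ck_0}k.$$

Lemma 1 gives the simple regret bound. The cumulative bound follows from

$$\sum_{k=0}^{K-1}\frac{k_0}{k_0+k}\asymp k_0\log\Big(1+\frac K{k_0}\Big).\qquad∎ \tag{3}$$

## Appendix C: Proof of Theorem 2

We work with the joint law of $P$, the data $\mathcal D$ and a fresh trace from $\mu_P$. Divide returns by $H-T\ge H/3$, so that the payoff is $\sigma(X)$ with $X=x_{T+1}/B$. Policies are viewed as functions of the exogenous history. At stage $h$ we abbreviate

$$P_i=P_h(i\mid\xi_h),\qquad p_i=SP_i,\qquad A_i=N_h(\xi_h,i)+\alpha,$$

$$s=\sum_iA_i,\qquad \bar P_i=A_i/s,\qquad\bar p_i=S\bar P_i.$$

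The pairs $(P_h(\cdot\mid\xi_h),\xi_{h+1})$ are i.i.d. over $h$, because each stage uses a new row.

We will choose a small constant $\eta\in(0,1)$ and then a large constant $C_1$. Until Step 5, assume $m:=k/S^2\ge C_1b$. The other constants in Steps 1–4 do not depend on $\eta$ or $C_1$.

### Step 1: Calibrating the system

Let $\bar z=30b$. The risk-neutral action of a controller who knows $P$ is $z_i^*=\min(1/p_i,\bar z)$. Let $Y=\sum_{h\le T}\ell(z^*,\xi_{h+1})$ be its total gain, and **set $x_1=-\mathbb EY$**.

The summands of $Y$ are i.i.d. Since $|\log z_i^*|\le|\log p_i|$ and $p_i(z_i^*)^2\le z_i^*$, (1) bounds their second moment by

$$2\,\mathbb E\log^2p+2\,\mathbb E\min(1/p,\bar z)\le Cb^2/H.$$

Hence $\mathbb E|x_1+Y|\le Cb$.

No policy gains much more than $Y$. For $\lambda=1/(2\bar z)$ and every action $z$, we claim that

$$\sum_jP_j\exp\big(\lambda[\ell(z,j)-\ell(z^*,j)]\big)\le1. \tag{4}$$

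This is a form of the central condition of van Erven et al. (2015). It is trivial if some $z_i=0$. Otherwise put $y_i=z_i-z_i^*$. Since $e^x\le1+x+x^2$ for $x\le1$, the logarithm of the left side is at most

$$\frac\lambda S\sum_i\Big[\log\frac{z_i}{z_i^*}-p_iy_i+\lambda p_iy_i^2\Big].$$

The inequality $\log x\le x-1-\frac{(x-1)^2}{2\max(x,1)}$ gives $\log(z_i/z_i^*)\le(y_i-\lambda y_i^2)/z_i^*$. Each bracket is thus at most $(1/z_i^*-p_i)(y_i-\lambda y_i^2)$. The first factor is nonnegative. It is positive only if $z_i^*=\bar z$, and then $y_i\le0$. This proves (4).

Iterating (4) shows that $\mathbb E\exp(\lambda(x_{T+1}-x_1-Y))\le1$ for every policy, even one that depends on $(P,\mathcal D)$. So there is a constant $C_0\ge354$ such that $\mathbb E|x_1+Y|\le C_0b$ and, for every policy, $\mathbb E[x_{T+1}]^+\le C_0b$. **Set $B=C_0b/\eta$.** Since $\sigma$ is increasing and 1-Lipschitz,

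$$\mathbb E\big[\sigma(X)-\tfrac12\big]^+\le\eta\ \text{ for every policy},\qquad \mathbb E\sigma(X)\ge\tfrac12-\eta\ \text{ for }z^*. \tag{5}$$

### Step 2: Marginal utility is usually nearly constant

For $R\subseteq[T]$, let $\mathcal I_R$ consist of $\mathcal D$ and $(P_h)_{h\in R}$. Given $\mathcal I_R$, the fresh trace is Markov, with kernel $P_h$ for $h\in R$ and $\bar P_h$ otherwise. Let $v(R)$ be the best expected payoff attainable with this information. Then $v$ is increasing, and

$$\min_{\mathtt{alg}}\mathrm{SR}(\mathtt{alg},k)=(H-T)\big(v([T])-v(\emptyset)\big). \tag{6}$$

By Theorem 1, $v([T])-v(\emptyset)\le\eta$ when $C_1$ is large. Together with (5), this gives $v(R)\ge\frac12-2\eta$.

Fix $R$ and an optimal policy for $\mathcal I_R$. One exists because there are finitely many histories and the payoff is continuous on a compact action set. For this policy, (5) gives $\mathbb E|\sigma(X)-\frac12|\le4\eta$. Define the martingale

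$$\gamma_h=\mathbb E\big[4\sigma'(X)\mid\mathcal I_R,\xi_1,\dots,\xi_h\big]\in[0,1],\qquad h\le T+1.$$

Since $4\sigma'=1-4(\sigma-\frac12)^2$, we have $\mathbb E(1-\gamma_h)\le8\eta$. Doob's maximal inequality shows that the event $F=\{\min_h\gamma_h<3/4\}$ satisfies

$$\Pr(F)\le32\eta. \tag{7}$$

### Step 3: The value of revealing one stage

Fix $h\in[T]\setminus R$ and condition on $(\mathcal I_R,\xi_1,\dots,\xi_h)$. The current row is then $\mathrm{Dir}(A_1,\dots,A_S)$. Let $z$ be the policy's action, and let $\gamma_{h+1}(i)$ be the value of $\gamma_{h+1}$ when $\xi_{h+1}=i$.

All histories have positive probability, so the policy never uses a zero coordinate. Indeed, a first zero gives payoff zero on the whole subtree, where positive actions would do strictly better. In particular, all the $\gamma$'s are positive. Define the probability vector

$$Q_i=\bar P_i\,\gamma_{h+1}(i)/\gamma_h.$$

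With the actions at all other histories fixed, the derivative of the expected payoff in $z_i$ is a positive multiple of $1/(Sz_i)-Q_i$. Optimality forces

$$z_i=\min\big(\bar z,\,1/(SQ_i)\big).$$

If $\min_{l\le h}\gamma_l<3/4$, let $J=\emptyset$. Otherwise let

$$J=\Big\{i:\ \gamma_{h+1}(i)\ge\tfrac34,\ \ \tfrac1{8b}\le\bar p_i\le1,\ \ A_i\ge1\Big\}.$$

Put $I_h=\frac1S\sum_{i\in J}1/A_i$. For $i\in J$ we have $Q_i/\bar P_i\in[\frac34,\frac43]$, and hence

$$Q_i\le\tfrac23,\qquad z_i\le11b,\qquad Q_iz_i=\tfrac1S,\qquad\bar P_iz_i\le\tfrac4{3S}. \tag{8}$$

Let $\rho_i=P_i/\bar P_i-1\ge-1$. The Dirichlet covariance is $\mathbb E\rho_i\rho_j=(\mathbb I\{i=j\}/\bar P_i-1)/(s+1)$. For $i\in J$ it gives

$$\mathbb E\rho_i^2\le\frac1{A_i},\qquad \mathbb E\,\rho_i\Big(\rho_i-\sum_jQ_j\rho_j\Big)=\frac s{s+1}\cdot\frac{1-Q_i}{A_i}\ge\frac1{6A_i}. \tag{9}$$

Weighting the law of $P_i$ by $1+\rho_i$ gives $\mathrm{Beta}(A_i+1,s-A_i)$. This law has variance at most $(A_i+1)/s^2$, and its mean is within $1/s$ of $\bar P_i$. Thus

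$$\mathbb E(1+\rho_i)\rho_i^2\le\frac{A_i+2}{A_i^2}\le\frac3{A_i}. \tag{10}$$

A controller who also knows $P_h$ can replace $z_i$ by $z_ie^{d_i}$, where

$$d_i=-\theta\rho_i\,\mathbb I\{i\in J\},\qquad\theta=\tfrac1{72}.$$

This is feasible, since $d_i\le\theta$ and $11e^\theta<30$. Keep the actions at all other stages as the same functions of the exogenous history. On the branch $\xi_{h+1}=j$, the final balance changes by

$$\Delta_j=\frac1S\sum_id_i-z_j(e^{d_j}-1).$$

Revealing $P_h$ does not change the law of the trace after $\xi_{h+1}$. By Taylor's theorem and $|\sigma''|\le1$, the expected payoff increases by at least

$$\frac1{4B}\,\mathbb E\sum_jP_j\gamma_{h+1}(j)\Delta_j-\frac1{2B^2}\,\mathbb E\sum_jP_j\Delta_j^2. \tag{11}$$

For the first sum, use $P_j\gamma_{h+1}(j)=\gamma_hQ_j(1+\rho_j)$, the bound $e^d-1\le d+d^2$, and (8):

$$\sum_jP_j\gamma_{h+1}(j)\Delta_j\ge\frac{\gamma_h}S\sum_{i\in J}\Big[\theta\rho_i\Big(\rho_i-\sum_jQ_j\rho_j\Big)-\theta^2(1+\rho_i)\rho_i^2\Big].$$

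By (9) and (10), its expectation is at least $\frac34(\theta/6-3\theta^2)I_h=\frac{3\theta}{32}I_h$.

For the second sum, use $|e^d-1|\le2|d|$ for $d\le1$, together with (8)–(10):

$$\mathbb E\sum_jP_j\Delta_j^2\le\frac2S\sum_i\mathbb Ed_i^2+8\theta^2\sum_{i\in J}\bar P_iz_i^2\,\mathbb E(1+\rho_i)\rho_i^2\le(2+352b)\theta^2I_h\le B\theta^2I_h.$$

So (11) is at least $\big(\frac3{128}-\frac1{144}\big)\theta I_h/B$. Making this change at every history of length $h$ and averaging gives

$$v(R\cup\{h\})-v(R)\ge\frac cB\,\mathbb EI_h. \tag{12}$$

### Step 4: Enough coordinates contribute

Assume $1\in R$ and $|[T]\setminus R|\ge T/2$. Define

$$w_{h,i}=\frac{\mathbb I\{1/(4b)\le p_i\le1/2\}}{Sp_i}.$$

With $C_2=6(1+1/\alpha)$, let $\mathcal E_{h,i}$ be the event

$$p_i/2\le\bar p_i\le2p_i\quad\text{and}\quad1\le A_i\le C_2mp_i.$$

We claim that for $h\ge2$, given any current row with $w_{h,i}>0$, this event has probability at least $1/4$.

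The variable $u=S\mu_{P,h}(\xi_h)$ is independent of the current row. We have $\Pr(u<1/4)\le1/4$, and Lemma 2 gives

$$\mathbb Eu=\frac1S\sum_l\mathbb E\big(S\mu_{P,h}(l)\big)^2\le1+\frac1\alpha.$$

So $u\in[1/4,\,4+4/\alpha]$ with probability at least $1/2$. Condition on $(P,\xi_h)$ with such a value of $u$. The counts $N_h(\xi_h,i)$ and $n_h(\xi_h)$ are binomial, with means $mup_i\ge C_1/16$ and $Smu\ge SC_1/4$. The quantities $A_i$ and $s$ exceed these counts by $\alpha$ and $\alpha S$. For large $C_1$, Chebyshev's inequality puts both $A_i$ and $s$ within a factor $\sqrt2$ of the respective means, with probability at least $1/2$. This implies $\mathcal E_{h,i}$ and proves the claim.

Let $F_{h,i}$ be the event $\min_{l\le h}\gamma_l\ge3/4>\gamma_{h+1}(i)$. If $w_{h,i}>0$, if $\mathcal E_{h,i}$ holds, and if neither $F$ nor $F_{h,i}$ holds, then $i\in J$. Consequently

$$I_h\ge\frac1{C_2m}\sum_iw_{h,i}\big(\mathbb I\{\mathcal E_{h,i}\}-\mathbb I\{F\}-\mathbb I\{F_{h,i}\}\big).$$

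Sum over $h\in[T]\setminus R$ and take expectations. The three weighted sums are bounded as follows.

1. By the claim and (1), the first is at least $c_1b^2$.
2. The variables $\sum_iw_{h,i}$ are i.i.d. over $h$, lie in $[0,4b]$, and have total mean at most $Cb^2$. Their sum has second moment at most $Cb^4$. By Cauchy–Schwarz and (7), the second is at most $C\sqrt\eta\,b^2$.
3. We have $w_{h,i}\le16b^2P_i$. Moreover, $\mathbb E\sum_iP_i\mathbb I\{F_{h,i}\}$ is the probability that $\gamma$ first falls below $3/4$ at time $h+1$. So the third is at most $16b^2\Pr(F)\le512\eta b^2$.

Fix $\eta$ so small that the last two bounds total at most $c_1b^2/2$. Then $B\asymp b$, and (12) gives

$$\sum_{h\in[T]\setminus R}\big(v(R\cup\{h\})-v(R)\big)\ge\frac{c_2b}m. \tag{13}$$

### Step 5: Revealing half of the stages

Start from $R=\{1\}$. While $|[T]\setminus R|\ge T/2$, (13) provides a stage whose addition increases $v$ by at least $c_2b/(mT)$. This can be done $\lfloor T/2\rfloor\ge T/3$ times. By (6), every algorithm has

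$$\mathrm{SR}(\mathtt{alg},k)\ge cHk_0/k\qquad\text{for }k\ge C_1k_0.$$

The smallest achievable simple regret is nonincreasing in $k$, because data can be ignored. It is therefore at least $cH$ for $k<C_1k_0$. This proves the first bound, and (3) gives the second.

Finally, the payoff is uniformly continuous in the action sequence. Restricting actions to a fine finite grid lowers $V^\star(P)$ by an arbitrarily small amount, uniformly in $P$, and cannot help the learner. Only finitely many balances are then reachable. For fixed $K$, this gives a finite system satisfying the cumulative bound with half the constant. ∎

## Appendix D: Proofs of the propositions

### D.1 Proof of Proposition 1

A *transfer segment* consists of the kernels obtained from a positive kernel by redistributing mass between two entries of one row. Each $V^\pi$ is affine on such a segment, and $V^\star$ is convex and Lipschitz on it.

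Suppose $V^\star$ is affine on every transfer segment. Let $\pi$ be optimal for the uniform kernel. If the nonnegative function $V^\star-V^\pi$ vanishes at an interior point of a segment, it vanishes on the whole segment. Every positive kernel is reached from the uniform one by finitely many transfers through positive kernels. By continuity, $\pi$ is optimal for all kernels.

Otherwise, fix two entries that give a segment on which $V^\star$ is not affine. Let $\vartheta$ be the first entry divided by the sum of the two. Let $U$ record that sum and all other entries of $P$. Then $\vartheta\sim\mathrm{Beta}(\alpha,\alpha)$ is independent of $U$.

As a function of $\vartheta$, $V^\star$ is an affine function plus $\int[\vartheta-t]^+\nu_U(dt)$, where $\nu_U$ is a finite nonnegative measure on $(0,1)$. By continuity, $\nu_U\ne0$ on an open set of values of $U$.

The data can be simulated from $U$ and $k$ coins of bias $\vartheta$. Let $\bar\vartheta$ be the posterior mean given those coins. A learner with this information does best by planning at $\bar\vartheta$, so

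$$\mathrm{SR}(\mathtt{alg},k)\ge\mathbb E\int\Lambda_k(t)\,\nu_U(dt),\qquad\Lambda_k(t)=\mathbb E[\vartheta-t]^+-\mathbb E[\bar\vartheta-t]^+.$$

The quantity $\Lambda_k(t)$ is the risk of guessing the sign of $\vartheta-t$ by that of $\bar\vartheta-t$, when a mistake costs $|\vartheta-t|$. For a small $\epsilon_t>0$ and $0<y\le\epsilon_t/\sqrt k$, the laws of $k$ coins with biases $t\pm y$ are within total variation $1/2$. The two error probabilities then sum to at least $1/2$.

The prior density is bounded below near $t$, so integrating over $y$ gives $\inf_{k\ge1}k\Lambda_k(t)>0$ for each $t\in(0,1)$. Integrating this infimum against $\nu_U$ and averaging over $U$ gives $c'>0$. ∎

### D.2 Proof of Proposition 2

**(a)** Consider a row with $n\ge1$ observations. Put $A_j=N_j+\alpha_j$ and $s=\sum_jA_j\ge n$. Its posterior is $\mathrm{Dir}(A)$ weighted by $e^\psi$. Write $q\sim\mathrm{Dir}(A)$ as a normalized vector of independent gamma variables. Integration by parts in the $j$-th variable gives

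$$\mathbb E\big[(sq_j-A_j)e^{\psi(q)}\big]=\mathbb E\Big[q_j\sum_lq_l(\partial_j\psi-\partial_l\psi)\,e^{\psi(q)}\Big].$$

Thus $|s\bar P_j-A_j|\le L\bar P_j$. Also $A/s$ is within total variation $\kappa/s$ of the empirical row. The rows of $\hat P$ and $\bar P$ are therefore within $(\kappa+L)/n$. Apply (2) with $\mu_{\hat P,h}(i)=n_h(i)/k$, and then Lemma 1.

**(b)** We may assume $k>H$. Let $N(i,j)$ and $n(i)=\sum_jN(i,j)$ be the pooled counts, and let $\hat P=N/n$. Fix $P$ and a trace $\tau$, and put $\nu(i)=\sum_{h<H}\mu_{P,h}(i)$.

Expand each numerator of $\mu_{\hat P}(\tau)$ as a sum over episodes. Keep only the terms that use $H-1$ distinct episodes; there are at least $(k-H)^{H-1}$ of them. In each such term, bound $n(i)$ by $H^2$ plus the count from the unused episodes.

The numerators are now independent of each other and of the denominators, and their means are $\nu(\xi_h)P(\xi_{h+1}\mid\xi_h)$. A product of reciprocals is convex, so Jensen's inequality gives

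$$\mathbb E[\mu_{\hat P}(\tau)\mid P]\ge\mu_P(\tau)\prod_{h<H}\frac{(k-H)\nu(\xi_h)}{k\nu(\xi_h)+H^2}\ge\mu_P(\tau)\Big(1-\frac{H^2}k-\frac{H^2}k\sum_{h<H}\frac1{\nu(\xi_h)}\Big).$$

The last sum has mean at most $S$ under $\mu_P$. Hence

$$\mathbb EV^\star(P)\le\mathbb EV^{\hat\pi}(\hat P)+2H^3S/k.$$

Next, condition on $\mathcal D$ and the first $h$ states of a fresh trace, with $\xi_h=i$. By conjugacy, the law of the next state is a mixture that gives $\hat P(\cdot\mid i)$ weight at least $n(i)/(n(i)+\alpha S+H)$. It is thus within total variation $(\alpha S+H)/(n_h(i)+1)$ of $\hat P(\cdot\mid i)$.

The binomial bound of Appendix B.2 gives $\mathbb E(n_h(\xi_h)+1)^{-1}\le S/k$. Coupling as in (2), we obtain

$$\mathbb E\big[V^{\hat\pi}(\hat P)-V^{\hat\pi}(P)\big]\le H^2S(\alpha S+H)/k.$$

Adding the two estimates proves the claim. ∎

### D.3 Proof of Proposition 3

Let $y_1,\dots,y_N$ be the anchors at stage $h$, and let $\Sigma_h=\sum_n\phi(y_n)\phi(y_n)^\top$. Linearity of $V_h^{\pi,a}(\cdot,\xi)$ is equivalent to

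$$V_h^{\pi,a}(y,\xi)=\phi(y)^\top\Sigma_h^{-1}\sum_n\phi(y_n)V_h^{\pi,a}(y_n,\xi)\qquad\text{for all }y.$$

For fixed $(\pi,h,y,\xi)$, this is a polynomial identity in $P$. It holds on a set of positive measure, so it holds for every kernel.

In particular, the optimal post-decision values under $\hat P$ are linear. By backward induction, the regression targets of LSVI-PE equal these values at the anchors, and least squares recovers them everywhere. Its greedy policy is therefore optimal for $\hat P$. ∎
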